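# Enablers and Inhibitors for Stable Models and Infinite Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar and Fandinno introduced Extended Causal Justifications (ECJ) as a common extension of Causal Graphs (CG) and Why-not Provenance (WnP). Their comparison concerns the well-founded semantics, assumes finitely many labels, and relates ECJ justifications to CG justifications in one direction. In this paper we prove an exact correspondence for normal programs of any cardinality, under both the well-founded and the stable semantics. This needs a correction, since the published axioms make rule application commutative. After restricting one axiom, and stating the De Morgan laws for arbitrary families, we show that the value of an atom is precisely the family of its CG values in all the subprograms selected by sets of labels. In the well-founded case, WnP records which of these values are nonzero. For each stable model we construct a causal model whose enabled justifications yield exactly the CG justifications. Finally, we give a three-rule counterexample to the published relation between WnP and CG. We determine the dependency graphs on which this relation holds for all uniquely labelled programs, and those on which the converse of its stable version holds.

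## 1 Introduction

Under the stable semantics (Gelfond and Lifschitz 1988) and the well-founded semantics (Van Gelder et al. 1991), an atom is true only if the program derives it. Many approaches turn such derivations into explanations; see the surveys by Fandinno and Schulz (2019) and Eiter et al. (2026). Two of them do so algebraically. *Causal Graphs* (CG) (Cabalar et al. 2014) explain an atom of a stable model by graphs that show the order in which rules were applied. *Why-not Provenance* (WnP) (Damásio et al. 2013) assigns to a literal a Boolean formula describing the modifications of the program under which it holds.

Cabalar and Fandinno (2017), cited below as CF, combined these approaches in *Extended Causal Justifications* (ECJ). They added a negation $\sim$ to the CG algebra, so that ${\sim}l$ marks an *inhibitor* and ${\sim\sim}l$ an *enabler*. Their main result, CF Theorems 5–10, states that ECJ extends CG and WnP under the well-founded semantics and derives a relation between the two. All these theorems assume finitely many labels. Enablers and inhibitors for stable models are left there as future work.

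To see what is missing, suppose that a pump $p$ runs on demand $d$ unless the plant is in alarm mode $a$. The plant is either in alarm mode or in bypass mode $b$. We obtain program $P_1$:

$$r_1: p\leftarrow d,\ \mathit{not}\ a\qquad r_2: a\leftarrow \mathit{not}\ b\qquad r_3: b\leftarrow \mathit{not}\ a\qquad d: d$$

In the stable model $\{d,b,p\}$, one expects that $d$ has caused $p$ through $r_1$, and that $r_3$ has enabled this. CG reports the cause but not the enabler. ECJ gives no enabled justification, because $p$ is undefined in the well-founded model.

In this work we correct the main result of CF and strengthen it. We deal with normal programs, without any bound on the number of atoms, rules or labels.

* The published axioms identify application with product (Theorem 1), so they cannot represent causal graphs. We restrict one axiom and describe the resulting algebra completely (Theorem 2).
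* We define a causal model for each stable model. The same definition gives the causal well-founded model, and Theorem 3, our main result, determines all these models exactly.
* For stable models we obtain a two-way correspondence with CG (Theorem 4). The correspondence with WnP holds without finiteness (Theorem 5).
* The relation between WnP and CG in CF Theorem 10 fails, whichever axioms are chosen for ECJ. Theorem 6 gives the exact condition on the dependency graph under which it holds for all uniquely labelled programs. Theorem 7 does the same for the converse of its stable version.

Section 2 presents the algebra and the semantics. Sections 3 and 4 compare them with CG and WnP, and Section 5 compares these two with each other. Section 6 concludes. Proofs are collected in Appendix A.

## 2 Extended Causal Justifications

Fix arbitrary sets $At$ of atoms and $Lb$ of labels. *Terms* are given by

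$$t::= l\mid \textstyle\prod X\mid\sum X\mid t_1\cdot t_2\mid{\sim}t_1,$$

where $l\in Lb$ and $X$ is any set of terms. Finite products and sums are written with $*$ and $+$, and we put $1=\prod\emptyset$ and $0=\sum\emptyset$. Application '$\cdot$' binds more tightly than $*$, and $*$ more tightly than $+$. The terms $l$, ${\sim}l$ and ${\sim\sim}l$ are *elementary*.

We use the axioms of a completely distributive complete lattice with meet $*$ and join $+$, together with the following.

* **(A1)** Application is associative, with identity $1$ and annihilator $0$.
* **(A2)** $u\cdot t\cdot w\le t$.
* **(A3)** $x\cdot x=x$ for elementary $x$.
* **(A4)** Application distributes on both sides over arbitrary sums.
* **(A5)** $c\cdot\prod D=\prod_{d\in D}c\cdot d$ and $(\prod D)\cdot c=\prod_{d\in D}d\cdot c$, for sum-free $c$ and nonempty sets $D$ of sum-free terms.
* **(A6)** $t*{\sim}t=0$, ${\sim\sim\sim}t={\sim}t$, ${\sim}t+{\sim\sim}t=1$ and ${\sim}(t\cdot u)={\sim}(t*u)$.
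* **(A7)** ${\sim}\sum X=\prod_{t\in X}{\sim}t$ and ${\sim}\prod X=\sum_{t\in X}{\sim}t$.

CF use these axioms, with (A7) stated for pairs, and one more:

* **(T)** $c\cdot d\cdot e=(c\cdot d)*(d\cdot e)$ for sum-free $c,d,e$ with $d\ne1$.

Axiom (T) comes from CG, where it expresses transitivity. It becomes too strong when $d$ may be a negated label.

**Theorem 1.** *Let $Lb\neq\emptyset$. The axioms of CF imply $c\cdot e=c*e$ for all sum-free terms $c,e$.*

For instance, the programs $\{r_1:p,\ \ r_2:q\leftarrow p\}$ and $\{r_2:p,\ \ r_1:q\leftarrow p\}$ then give $q$ the same ECJ value. Their CG values, $r_1\cdot r_2$ and $r_2\cdot r_1$, differ. So no function maps the published ECJ values to the corresponding CG values. We replace (T) by

* **(T′)** $c\cdot l\cdot e=(c\cdot l)*(l\cdot e)$ for sum-free $c,e$ and $l\in Lb$.

**Definition 1 (Values).** $\mathbf V$ is the algebra of terms modulo the lattice axioms, (A1)–(A7) and (T′).

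To describe $\mathbf V$, we recall the CG algebra of Cabalar et al. (2014). A *causal graph* over $S\subseteq Lb$ is a reflexive and transitive relation $G$ on a set $V(G)\subseteq S$. Let $\mathbf G_S$ be the set of these graphs. An *ideal* is a subset of $\mathbf G_S$ closed under supergraphs, and ${\downarrow}G$ is the ideal of all supergraphs of $G$. The ideals form an algebra $\mathbf I_S$, where sums are unions, products are intersections, and

$$U\cdot U'=\{H\in\mathbf G_S\mid H\supseteq G\cup G'\cup (V(G)\times V(G'))\text{ for some }G\in U,\ G'\in U'\}.$$

We put ${\sim}U=1$ if $U=0$, and ${\sim}U=0$ otherwise. This is how CG evaluates default negation.

**Definition 2 (Slices).** The *slice* $t[S]$ of a term $t$ is its value in $\mathbf I_S$ when each $l\in S$ is read as ${\downarrow}\{(l,l)\}$ and every other label as $0$.

**Theorem 2 (Representation).** *For every set $Lb$, the map $t\mapsto(t[S])_{S\subseteq Lb}$ is an isomorphism from $\mathbf V$ onto the direct product of the algebras $\mathbf I_S$.*

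The counterpart of this theorem for terms without negation is due to Fandinno (2015). For $R\subseteq Lb$, let $\delta_R(t)$ be the term obtained from $t$ by replacing all labels in $R$ by $0$.

**Corollary 1.** *Each $\delta_R$ is well defined on $\mathbf V$. Two terms $t,u$ are equal in $\mathbf V$ iff $\delta_R(t)[Lb]=\delta_R(u)[Lb]$ for all $R\subseteq Lb$.*

So the correction gives up as few equations as possible. If values are to admit both deletion of labels and the projection $t\mapsto t[Lb]$ to CG, then no further terms can be identified.

A *program* $P$ is a set of rules

$$r:\ H\leftarrow B_1,\dots,B_m,\ \mathit{not}\ C_1,\dots,\mathit{not}\ C_n\tag{1}$$

where $r\in Lb\cup\{1\}$ and $H,B_i,C_j$ are atoms. As in CG and WnP, bodies contain no terms. The program is *uniquely labelled* if no member of $Lb$ labels two rules. The *subprogram* $P_S$ consists of the rules with $r\in S\cup\{1\}$.

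An *interpretation* maps atoms to values. For an interpretation $J$, let $\Gamma_P(J)$ be the least interpretation $I$ such that every rule (1) satisfies

$$\big(I(B_1)*\dots*I(B_m)*{\sim}J(C_1)*\dots*{\sim}J(C_n)\big)\cdot r\ \le\ I(H).$$

This operator is antimonotonic. Its definition makes sense in any complete lattice with a monotonic application and an antimonotonic negation, once the labels are given values there. We call such a lattice a *structure*.

In the structure $\mathbf 2=\{0,1\}$, application is product, labels are read as $1$, and interpretations are sets of atoms. There we obtain the usual operator $\gamma_P$, which maps $X$ to the least model of the reduct $P^X$. Its fixpoints are the stable models.

In $\mathbf I_S$, the interpretation $\Gamma_{P_S}(J)$ is the least CG model of the reduct $P_S^X$, where $X=\{A\mid J(A)\neq0\}$. We denote this model by $\mathrm{cg}_S(P_S^X)$ and omit the subscripts when $S=Lb$.

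The fixpoints of $\Gamma_P$ in $\mathbf V$ are not a suitable notion of causal stable model, because each of them provides a stable model of *every* subprogram. For example, $\{r: a\leftarrow \mathit{not}\ a,\ \ s: a\}$ has a stable model but no such fixpoint. We proceed differently. We identify a set of atoms with its $\{0,1\}$-valued interpretation. As in CF, a *q-literal* is $A$, $\mathit{not}\ A$ or $\mathit{undef}\ A$.

**Definition 3 (Anchored model).** Let $M\subseteq At$. Let $\mathbb K$ be the least fixpoint of

$$X\mapsto M+\Gamma_P(M)+\Gamma_P^2(X).$$

Let $\mathbb U$ be the greatest fixpoint of $\Gamma_P^2$ below $\mathbb K$, and let $\mathbb L=\Gamma_P(\mathbb U)$. The *causal model of $P$ anchored at $M$* is

$$\mathbb W^M_P(A)=\mathbb L(A),\qquad \mathbb W^M_P(\mathit{not}\ A)={\sim}\mathbb U(A),\qquad \mathbb W^M_P(\mathit{undef}\ A)={\sim}\mathbb L(A)*{\sim\sim}\mathbb U(A).$$

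When the construction is carried out in $\mathbf 2$, we write $(T^M_P,N^M_P)$ for $(\mathbb L,\mathbb U)$ and call it the *standard* anchored model. In it, $A$ *holds* if $A\in T_P^M$, $\mathit{not}\ A$ holds if $A\notin N_P^M$, and $\mathit{undef}\ A$ holds if $A\in N_P^M\setminus T_P^M$.

Informally, we first assume that all atoms outside $M$ are false. Computing $\mathbb K$ withdraws the assumptions that cannot be defended, and computing $\mathbb U$ draws the consequences of the others. This adapts the down-admissible and up-complete constructions of Caminada and Pigozzi (2011) in argumentation.

**Proposition 1.** *In every structure, $\mathbb U$ exists, $\Gamma_P(\mathbb L)=\mathbb U$ and $\mathbb L\le\mathbb U$. Moreover:*

1. *For $M=At$, the interpretations $\mathbb L$ and $\mathbb U$ are the least and greatest fixpoints of $\Gamma_P^2$.*
2. *$\mathbb W_P^{At}(L)\le\mathbb W_P^M(L)$ whenever $L$ is $A$ or $\mathit{not}\ A$.*
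3. *If $M$ is a stable model of $P$, then $T^M_P=N^M_P=M$.*

Thus $\mathbb W_P:=\mathbb W_P^{At}$ is the causal well-founded model of CF, taken over the corrected algebra.

**Theorem 3 (Main theorem).** *Let $P$ be any program, $M\subseteq At$, $S\subseteq Lb$ and $N=N^M_{P_S}$. Then every atom $A$ satisfies*

$$\mathbb W^M_P(A)[S]=\mathrm{cg}_S(P_S^{N})(A).$$

*For every q-literal $L$, we have $\mathbb W^M_P(L)[S]\neq0$ iff $L$ holds in the standard model of $P_S$ anchored at $M$.*

The slices for $\mathit{not}\ A$ and $\mathit{undef}\ A$ are always $0$ or $1$. By Theorem 2, therefore, Theorem 3 determines $\mathbb W_P^M$ completely.

In our running example, let $M=\{d,b,p\}$. Atom $a$ is false in the anchored model of a subprogram iff $r_3$ is present or $r_2$ is absent. It is false in the well-founded model iff $r_2$ is absent. Hence

$$\mathbb W^M_{P_1}(p)={\sim\sim}r_3*d\cdot r_1\ +\ {\sim}r_2*d\cdot r_1,\qquad \mathbb W_{P_1}(p)={\sim}r_2*d\cdot r_1 .$$

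The first addend of $\mathbb W^M_{P_1}(p)$ is the explanation we asked for in the introduction.

CF Theorem 3 describes the removal of one label from a finite set by an inequality. In fact equality holds, for any set of labels.

**Corollary 2.** *Let $Q$ result from $P$ by removing the rules with labels in $R\subseteq Lb$. Then $\delta_R(\mathbb W^M_P(L))=\mathbb W^M_Q(L)$ for every $M\subseteq At$ and every q-literal $L$.*

## 3 Relation to Causal Graphs

Each stable model $M$ of $P$ corresponds to exactly one CG stable model, namely $\mathrm{cg}(P^M)$, and there are no others (Cabalar et al. 2014, Theorem 6). The graphs in $\mathrm{cg}(P^M)(A)$ are the *CG justifications* of $A$ in $M$.

We define $\lambda^c(t)=t[Lb]$. This map keeps labels, sends ${\sim}l$ to $0$ and sends ${\sim\sim}l$ to $1$. It is the projection intended in CF, and Theorem 2 shows that it is now well defined.

**Definition 4 (Justification).** A *justification* of $L$ with respect to $\mathbb W_P^M$ is a term $E\le\mathbb W^M_P(L)$ built from elementary terms by products and applications. Its elementary factors ${\sim}l$ and ${\sim\sim}l$ give its *inhibitors* and *enablers*, respectively. It is *enabled* if it has no inhibitors. In that case $\lambda^c(E)={\downarrow}G_E$ for a unique graph $G_E$.

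**Theorem 4.** *Let $P$ be any program, $M\subseteq At$ and $N=N_P^M$. With respect to $\mathbb W_P^M$:*

1. *A q-literal has an enabled justification iff it holds in $(T^M_P,N^M_P)$.*
2. *$\lambda^c(\mathbb W_P^M(A))=\mathrm{cg}(P^N)(A)=\{G_E\mid E\text{ is an enabled justification of }A\}$.*
3. *If $M$ is a stable model, these graphs are exactly the CG justifications of $A$ in $M$. Each is obtained from a justification with at most $|M|$ enablers.*
4. *If $M=At$, these graphs are CG justifications of $A$ in every stable model. If the well-founded model is total, they are all the CG justifications of $A$.*

Items 1 and 4 give CF Theorems 2 and 6 over the corrected algebra, with no finiteness assumption. Item 2 says exactly which graphs the well-founded semantics provides. Item 3 shows that none is lost under the stable semantics. In $P_1$, the CG justification $d\cdot r_1$ of $p$ comes from ${\sim\sim}r_3*d\cdot r_1$.

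## 4 Relation to Why-not Provenance

We identify a provenance formula, which may be infinitary, with the set of its satisfying valuations $S\subseteq Lb$. These sets form a Boolean algebra $\mathbf B$. It is a structure, with product as application. Define

$$\lambda^p(t)=\{S\subseteq Lb\mid t[S]\ne0\}.$$

This is the homomorphism that keeps labels and replaces application by conjunction and $\sim$ by $\neg$, as in CF.

WnP also considers the addition of facts. Take a new label $not(A)$ for each atom. Let $\mathfrak P$ extend $P$ by a fact $A$ labelled ${\sim}not(A)$, for each $A$ that is not a fact of $P$. The formula $\mathit{Why}_P(L)$ of Damásio et al. (2013) is the value of $L$ in the well-founded model of this program, computed in the Boolean algebra over the enlarged set of labels. We use the same definition for infinite programs. Let $\varrho$ be the operation that sets all labels $not(A)$ to true.

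**Theorem 5.** *For every program $P$ and every q-literal $L$,*

$$\mathit{Why}_P(L)=\lambda^p(\mathbb W_{\mathfrak P}(L))\qquad\text{and}\qquad \varrho(\mathit{Why}_P(L))=\lambda^p(\mathbb W_P(L)).$$

*For every $M\subseteq At$, the formula $\lambda^p(\mathbb W^M_P(L))$ is true at $S$ iff $L$ holds in the standard model of $P_S$ anchored at $M$.*

This removes finiteness from CF Theorems 7 and 9. The last statement supplies a provenance relative to a chosen stable model.

## 5 Sufficient and productive sets of rules

**Definition 5.** Let $M$ be a stable model of $P$ and let $A$ be an atom. A set $D\subseteq Lb$ is

* *WnP-sufficient* for $A$ if $\prod D\le\lambda^p(\mathbb W_P(A))$;
* *sufficient* for $A$ if $\prod D\le\lambda^p(\mathbb W^M_P(A))$;
* *productive* for $A$ if some CG justification of $A$ in $M$ has all its vertices in $D$.

By Proposition 1, WnP-sufficient sets are sufficient. The two notions coincide for finite acyclic programs, since all their subprograms have total well-founded models.

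CF Theorem 10 asserts that, over a finite signature, a conjunction of unnegated labels that implies $\mathit{Why}_P(A)$ contains the labels of a CG justification of $A$ in every stable model. By Theorem 5, this says that WnP-sufficient sets are productive. Consider, however, program $P_2$:

$$r_1: p\leftarrow q\qquad r_2: p\leftarrow \mathit{not}\ q\qquad q: q$$

Here

$$\mathit{Why}_{P_2}(p)=\neg not(p)\vee(r_1\wedge q)\vee(r_2\wedge\neg q),$$

and $r_1\wedge r_2$ is a prime implicant of this formula. The CG value of $p$ in the only stable model is $q\cdot r_1$. So $\{r_1,r_2\}$ is not productive, and CF Theorem 10 fails. The two rules guarantee $p$ whether or not $q$ is present, but the actual derivation needs $q$.

We now show that this pattern is the only obstacle. The *dependency graph* of a program has a positive edge from the head of each rule to each $B_i$, and a negative edge from the head to each $C_j$. A program is *over* a signed directed graph $\Delta$ if its dependency graph is a subgraph of $\Delta$. *Paths* are finite and do not repeat vertices. A path is *positive* if it has no negative edge, and *odd* if it has an odd number of them.

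**Theorem 6.** *Let $A$ be a vertex of a possibly infinite signed graph $\Delta$. The following are equivalent.*

* *(a) No vertex is reached from $A$ both by a positive path and by an odd path.*
* *(b) For every uniquely labelled program over $\Delta$ and each of its stable models, every sufficient set for $A$ is productive.*
* *(c) For every finite, acyclic, uniquely labelled program over $\Delta$, every WnP-sufficient set for $A$ is productive.*

Condition (a) is related to the signed dependencies of Kunen (1989), but it allows cycles with an odd number of negations. Under (a), the conclusion of CF Theorem 10 holds even for infinite programs and for the larger class of sufficient sets. Without (a), it already fails for a finite acyclic program.

**Theorem 7.** *Let $A$ be a vertex of a possibly infinite signed graph $\Delta$. The following are equivalent.*

* *(a) Every path from $A$ has at most one negative edge.*
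* *(b) For every program over $\Delta$ and each of its stable models, every productive set for $A$ is sufficient.*
* *(c) For every finite, acyclic, uniquely labelled program over $\Delta$, every productive set for $A$ is WnP-sufficient.*

Take again $P_1$ and $M=\{d,b,p\}$. Atom $p$ satisfies the condition of Theorem 6 but not that of Theorem 7. Indeed, $\{d,r_1\}$ is productive for $p$, and it becomes sufficient only after adding the enabler $r_3$. Atom $b$ satisfies both conditions, and $\{r_3\}$ is both productive and sufficient for it. No set is WnP-sufficient for $b$, so Theorem 7(b) does need the anchored model.

## 6 Conclusions and other related work

With transitivity restricted to labels, an ECJ value is exactly a family of CG values, one for each set of available labels. CG corresponds to the member in which all labels are available, and WnP records which members are nonzero. This description holds for normal programs of any size and extends to stable models.

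Two limitations remain. First, the anchored model of a proper subprogram can be partial, even if that subprogram has stable models. Second, values do not record at which rule an enabler acts. Lemma 1 below shows that the second limitation follows from the axioms of CF even without (T).

For finite programs and $M=At$, the Boolean part of Theorem 3 is essentially Theorem 3 of Damásio et al. (2013). Transferring fixpoints along homomorphisms is a standard method for provenance semirings (Green et al. 2007). Bogaerts and Van den Broeck (2015) use it for well-founded models. The arrows in the proof of Theorem 6 follow the idea of off-line justifications (Pontelli et al. 2009).

More recently, Bogaerts et al. (2026) have used justification theory to define why-provenance for Datalog with negation under both semantics. Thapa and Staab (2026) and Thapa (2026) study causes through insertions and deletions of facts, for stratified and well-founded Datalog respectively. Hellerstein (2026) records the semantic choices under which a tuple holds. To our knowledge, none of these works revisits the ECJ algebra or the relation between WnP and CG.

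## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 1

**Lemma 1.** *Assume the lattice axioms, (A1), (A2) and (A4). If $b+b'=1$ and $b*b'=0$, then $b\cdot t=b*t=t\cdot b$ for all $t$.*

*Proof.* By (A1) and (A2), $u\cdot w\le u*w$ for all $u,w$. It remains to prove the reverse inequality for $b$ and $t$. We have

$$t=(b+b')\cdot t=b\cdot t+b'\cdot t\le b\cdot t+b'.$$

Taking the product with $b$ gives $b*t\le b\cdot t$. The argument for $t\cdot b$ is symmetric. ∎

**Proof of Theorem 1.** Fix a label $l$. Neither ${\sim}l$ nor ${\sim\sim}l$ equals $1$, because $\mathbf 2$ satisfies all the axioms with either value for $l$. So (T) applies to both terms. By (A6), they are complements of each other. For each $b\in\{{\sim}l,{\sim\sim}l\}$, Lemma 1 gives

$$c\cdot b\cdot e=(c\cdot b)*(b\cdot e)=b*c*e.$$

Therefore

$$c\cdot e=c\cdot({\sim}l+{\sim\sim}l)\cdot e={\sim}l*c*e+{\sim\sim}l*c*e=c*e.\qquad∎$$

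### A.2 Proof of Theorem 2 and Corollary 1

A *homomorphism* is a map that preserves arbitrary sums, arbitrary products, application and negation.

**The map is well defined.** We check the axioms in $\mathbf I_S$. The ideals are closed under arbitrary unions and intersections, so they form a completely distributive lattice. Axioms (A2)–(A4) and the identity and annihilator laws follow directly from the definition of application.

For associativity, either bracketing of $U_1\cdot U_2\cdot U_3$ consists of the graphs that contain some $G_i\in U_i$ for $i=1,2,3$, together with $V(G_i)\times V(G_j)$ for all $i<j$.

Every nonzero ideal contains $S\times S$. Hence an arbitrary product, or an application, is nonzero iff all its arguments are. This gives (A6) and (A7). It also shows that the map $\mathrm{supp}:\mathbf I_S\to\mathbf 2$, which sends exactly the nonzero ideals to $1$, is a homomorphism.

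By induction, the slice of a sum-free term is $0$ or has the form ${\downarrow}G$; note that $1={\downarrow}\emptyset$. If an argument in (A5) or (T′) has slice $0$, both sides are $0$. Otherwise, let $G_c$ denote the graph that generates $c[S]$. Both sides of the first equation in (A5) consist of the graphs containing $G_c$, every $G_d$ and every $V(G_c)\times V(G_d)$. The second equation is symmetric. In (T′), the left side requires the edges $V(G_c)\times V(G_e)$ in addition to those required by the right side. These follow by transitivity through $l$.

So each map $t\mapsto t[S]$ is a homomorphism on $\mathbf V$.

**Terms for ideals.** For a set $X\subseteq Lb\times Lb$ of edges, let $\pi(X)=\prod_{(a,b)\in X}a\cdot b$, and let $X^*$ be the least causal graph containing $X$. In $\mathbf V$ we have

$$a\cdot b\le a=a\cdot a,\qquad a\cdot b\le b=b\cdot b,\qquad (a\cdot b)*(b\cdot c)=a\cdot b\cdot c\le a\cdot c.$$

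The last inequality holds because $b\le1$ and application is monotonic by (A4). Thus $\pi(X)=\pi(X^*)$.

Next, any two causal graphs satisfy

$$\pi(G)\cdot\pi(G')=\pi\big(G\cup G'\cup(V(G)\times V(G'))\big).\tag{2}$$

If one of them is empty, this is the identity law. Otherwise, by (A5), the left side is the product of the terms $a\cdot b\cdot c\cdot d$ with $(a,b)\in G$ and $(c,d)\in G'$. Two uses of (T′) turn this term into $(a\cdot b)*(b\cdot c)*(c\cdot d)$. By reflexivity, $(b,c)$ ranges over all of $V(G)\times V(G')$. This proves (2).

For $U\in\mathbf I_S$, put $\tau(U)=\sum_{G\in U}\pi(G)$. The map $\tau$ preserves sums and $1$. It preserves application by (A4), equation (2) and $\pi(X)=\pi(X^*)$.

It also preserves nonempty products. By complete distributivity, $\prod_i\tau(U_i)$ is the sum of the terms $\pi((\bigcup_iG_i)^*)$ over all choices $G_i\in U_i$. Each graph $(\bigcup_iG_i)^*$ lies in $\bigcap_iU_i$, and every member of this intersection arises from a constant choice.

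**The map is injective.** Let

$$e_S=\prod_{l\in S}{\sim\sim}l\ *\prod_{l\in Lb\setminus S}{\sim}l .$$

By (A6), $e_S*e_{S'}=0$ for $S\ne S'$. By complete distributivity,

$$\sum_Se_S=\prod_l({\sim}l+{\sim\sim}l)=1.$$

So each $e_S$ has a complement, and Lemma 1 applies to it.

Fix $S$, and write $t\equiv u$ if $e_S*t=e_S*u$. This relation is compatible with arbitrary sums and products. It is compatible with application and negation because

$$(e_S*t)\cdot(e_S*u)=e_S\cdot t\cdot u\cdot e_S=e_S*(t\cdot u),$$

$$e_S*{\sim}(e_S*t)=e_S*({\sim}e_S+{\sim}t)=e_S*{\sim}t.$$

We prove $t\equiv\tau(t[S])$ by induction on $t$. If $l\in S$, then $\tau(l[S])=l\cdot l=l$. If $l\notin S$, then $e_S*l\le{\sim}l*l=0$, so $l\equiv0$. Sums, products and applications are preserved by $\tau$.

For negation, it suffices to show ${\sim}\tau(U)\equiv\tau({\sim}U)$. If $U=0$, both sides are $1$. Otherwise choose $G\in U$. Negation is antimonotonic by (A7), so

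$${\sim}\tau(U)\le{\sim}\pi(G)=\sum_{(a,b)\in G}({\sim}a+{\sim}b).$$

All labels on the right belong to $S$, so the product of this sum with $e_S$ is $0$. Hence ${\sim}\tau(U)\equiv0=\tau({\sim}U)$.

It follows that

$$t=\sum_Se_S*t=\sum_Se_S*\tau(t[S]),$$

so $t$ is determined by its slices.

**The map is surjective.** We have $e_S[S]=1$ and $e_S[S']=0$ for $S'\ne S$. For $G\in\mathbf G_S$ we have $\pi(G)[S]={\downarrow}G$, and so $\tau(U)[S]=U$ for $U\in\mathbf I_S$. Thus any family $(U_S)_S$ is the image of $\sum_Se_S*\tau(U_S)$. ∎

**Proof of Corollary 1.** Let $S'=S\setminus R$, and write $H'=H\cap(S'\times S')$ for $H\in\mathbf G_S$. Define $\iota:\mathbf I_{S'}\to\mathbf I_S$ by $\iota(U)=\{H\mid H'\in U\}$. This is the inverse image under a monotonic surjection. So $\iota$ is injective and preserves sums, products and negation.

It preserves application too. Witnesses for $H'\in U_1\cdot U_2$ are also witnesses for $H\in\iota(U_1)\cdot\iota(U_2)$. Witnesses for the latter, restricted to $S'$, are witnesses for the former.

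The equation $\delta_R(t)[S]=\iota(t[S\setminus R])$ holds for labels, and hence for all terms. By Theorem 2, $\delta_R$ is well defined. Taking $S=Lb$ shows that $\delta_R(t)[Lb]$ determines $t[Lb\setminus R]$. The second claim now follows from Theorem 2. ∎

### A.3 Proof of Proposition 1, Theorem 3 and Corollary 2

**Proof of Proposition 1.** Write $\Gamma$ for $\Gamma_P$. Since $\Gamma^2(\mathbb K)\le\mathbb K$, the monotonic operator $\Gamma^2$ maps the interval $[0,\mathbb K]$ into itself. By the Knaster–Tarski theorem, $\mathbb U$ exists and is the greatest $X\le\mathbb K$ with $X\le\Gamma^2(X)$. We have $\Gamma(\mathbb L)=\Gamma^2(\mathbb U)=\mathbb U$, so $\mathbb L$ is also a fixpoint of $\Gamma^2$.

From $M\le\mathbb K$ we get $\Gamma(\mathbb K)\le\Gamma(M)\le\mathbb K$. From $\Gamma^2(\mathbb K)\le\mathbb K$ we get $\Gamma(\mathbb K)\le\Gamma^2(\Gamma(\mathbb K))$. Hence $\Gamma(\mathbb K)\le\mathbb U$, and so $\mathbb L\le\Gamma^2(\mathbb K)\le\mathbb K$. The maximality of $\mathbb U$ gives $\mathbb L\le\mathbb U$.

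If $M=At$, then $\mathbb K$ is the top interpretation and $\mathbb U$ is the greatest fixpoint of $\Gamma^2$. Since $\Gamma$ is an order-reversing involution on these fixpoints, $\mathbb L$ is the least one. This proves item 1, and item 2 follows from it. Finally, if $\gamma_P(M)=M$, the construction in $\mathbf 2$ gives $\mathbb K=\mathbb U=\mathbb L=M$. ∎

**Lemma 2.** *Let $h$ be a homomorphism between structures, and let $h(P)$ result from applying $h$ to the labels of $P$. Then $h\circ\Gamma_P=\Gamma_{h(P)}\circ h$. For every $M$, the map $h$ sends $\mathbb K,\mathbb U,\mathbb L$ and $\mathbb W^M_P(L)$ to their counterparts for $h(P)$. If $P$ has no negation, its least model is sent to that of $h(P)$ even when $h$ does not preserve $\sim$.*

*Proof.* $\Gamma_P(J)$ is the least fixpoint of the operator that assigns to each head the sum of the left sides of its rule inequalities. The map $h$ carries this operator to the one for $h(P)$ and $h(J)$. Both least fixpoints are reached by transfinite iteration from $0$, with sums at limit stages. By induction, $h$ sends each stage to the corresponding stage. This proves the first and the last claim.

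Since $h$ preserves $0$ and $1$, it fixes $M$, and the same argument applies to $\mathbb K$. The interpretation $\mathbb U$ is reached by iterating $\Gamma_P^2$ downwards from $\mathbb K$, with products at limit stages, and $h$ preserves these stages too. The claims for $\mathbb L$ and $\mathbb W^M_P$ follow. ∎

**Proof of Theorem 3.** Slicing at $S$ sends the labels outside $S$ to $0$, and rules labelled $0$ have no effect. So it turns $P$ into $P_S$. Lemma 2, applied to $t\mapsto\mathrm{supp}(t[S])$, gives the statement on q-literals, as well as $\mathrm{supp}(\mathbb U[S])=N$. Applied to $t\mapsto t[S]$, it gives

$$\mathbb L[S]=\Gamma_{P_S}(\mathbb U[S])=\mathrm{cg}_S(P_S^N).\qquad∎$$

**Proof of Corollary 2.** By Corollary 1, the substitution $\delta_R$ is a homomorphism from $\mathbf V$ to itself. Apply Lemma 2. ∎

### A.4 Proof of Theorem 4

The map $U\mapsto U\cap\mathbf G_S$ from $\mathbf I_{Lb}$ to $\mathbf I_S$ preserves sums and products. It preserves application because subgraphs of a graph over $S$ are over $S$. It sends $l[Lb]$ to $l[S]$. So the last claim of Lemma 2 gives, for every $X\subseteq At$,

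$$\mathrm{cg}(P^X)(A)\cap\mathbf G_S=\mathrm{cg}_S(P_S^X)(A).\tag{3}$$

If $E$ is an enabled justification of $L$, then $G_E\in E[Lb]\subseteq\mathbb W^M_P(L)[Lb]$. Conversely, let $G\in\mathbb W^M_P(L)[Lb]$ and put $E=e_{Lb}*\pi(G)$. This term has slice ${\downarrow}G$ at $Lb$ and slice $0$ elsewhere. By Theorem 2, it is an enabled justification with $G_E=G$. Items 1 and 2 now follow from Theorem 3 with $S=Lb$.

If $M$ is stable, then $N=M$ by Proposition 1, which gives the first part of item 3. For the bound, choose for each atom of $M$ a rule that first derives it in the computation of the least model of $P^M$. Let $R\subseteq Lb$ be the set of labels of these rules, so that $|R|\le|M|$. For every $S\supseteq R$ we have $\gamma_{P_S}(M)=M$, and hence $N^M_{P_S}=M$.

Given $G\in\mathrm{cg}(P^M)(A)$, put

$$E=\pi(G)*\prod_{l\in R}{\sim\sim}l.$$

Then $E[S]=0$ unless $S\supseteq R\cup V(G)$. For such $S$, equation (3) and Theorem 3 give $E[S]={\downarrow}G\subseteq\mathbb W_P^M(A)[S]$. So $E$ is the required justification.

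If $M=At$, then $N$ is the greatest fixpoint of $\gamma_P^2$, and it contains every stable model $M'$. Hence $P^N\subseteq P^{M'}$ and $\mathrm{cg}(P^N)\le\mathrm{cg}(P^{M'})$. If the well-founded model is total, $N$ is itself the only stable model. ∎

### A.5 Proof of Theorem 5

The map $\lambda^p$ is a homomorphism, since each of its coordinates $t\mapsto\mathrm{supp}(t[S])$ is one. Lemma 2, over the enlarged set of labels, gives the first equation.

Let $S\subseteq Lb$ and $S^+=S\cup\{not(A)\mid A\in At\}$. The homomorphism $t\mapsto\mathrm{supp}(t[S^+])$ sends the labels of all added facts to $0$, so it turns $\mathfrak P$ into $P_S$. By Lemma 2, $\mathit{Why}_P(L)$ is true at $S^+$ iff $L$ holds in the well-founded model of $P_S$. The second equation and the last statement now follow from Theorem 3. ∎

### A.6 Proof of Theorem 6

By Theorem 5, and by (3) with $S=D$ after taking supports, we have:

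* $D$ is sufficient iff $A\in T^M_{P_S}$ for all $S\supseteq D$;
* $D$ is WnP-sufficient iff $A$ is true in the well-founded model of $P_S$ for all $S\supseteq D$;
* $D$ is productive iff $A\in\gamma_{P_D}(M)$.

Let $\mathit{Pos}$ be the set of vertices reached from $A$ by positive paths of $\Delta$, including $A$ itself.

**(a) implies (b).** Let $D$ be sufficient. Obtain $S$ from $Lb$ by removing each label outside $D$ that labels a rule with head in $\mathit{Pos}$. Put $Q=P_S$. Then $A\in T^M_Q$. Since $P$ is uniquely labelled, atoms outside $\mathit{Pos}$ have the same rules in $Q$ as in $P$. Rules of $Q$ with head in $\mathit{Pos}$ belong to $P_D$.

Let $N_0\supseteq M$ be the set $\mathbb K$ for $Q$, computed in $\mathbf 2$. Define

$$T_\alpha=\gamma_Q(N_\alpha),\qquad N_{\alpha+1}=\gamma_Q(T_\alpha),\qquad N_\lambda=\bigcap_{\alpha<\lambda}N_\alpha\quad\text{for limit ordinals }\lambda>0.$$

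The sets $N_\alpha$ decrease to $N_Q^M$, and the sets $T_\alpha$ increase to $T_Q^M\subseteq N_Q^M$.

Call the atoms in $T^M_Q$ *true* and those outside $N_Q^M$ *false*. The *level* of a true atom $B$ is the least $\alpha$ with $B\in T_\alpha$. Its *rank* is $(\alpha,n)$, where $n$ is the step at which $B$ first appears in the computation of $\gamma_Q(N_\alpha)$. Ranks are ordered lexicographically. The level of a false atom $X$ is the least $\alpha$ with $X\notin N_\alpha$. It is zero or a successor.

We draw arrows as follows.

* For a true atom $B$ of level $\alpha$, choose a rule $r_B\in Q$ that first derives it in $\gamma_Q(N_\alpha)$, and draw arrows from $B$ to all its body atoms. The positive ones are true and have smaller rank. The negative ones are false and have level at most $\alpha$.
* For a false atom $X$ of level $\alpha+1$, every rule of $Q$ with head $X$ has a negative body atom in $T_\alpha$ or a positive body atom outside $N_{\alpha+1}$. For each rule, draw an arrow from $X$ to one such atom.

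Let $Z$ be the set of atoms reachable from $A$ along arrows. Every arrow is an edge of $\Delta$, and it is negative exactly when it joins a true atom and a false atom. So a shortest path of arrows from $A$ to a false atom is odd. By (a), the false atoms of $Z$ lie outside $\mathit{Pos}$. They therefore have the same rules in $P$ and in $Q$.

We claim that the false atoms of $Z$ are outside $M$ and the true atoms of $Z$ are in $M$. We use induction on the level, treating the false atoms of each level first.

False atoms of level $0$ are outside $M$ because $M\subseteq N_0$. Suppose that some false atom of $Z$ of level $\alpha+1$ belongs to $M$. Among these, take an atom $X$ derived earliest in the computation of $\gamma_P(M)=M$, say by rule $r$. Then $r\in Q$, so an arrow was drawn for $r$. There are two cases.

* The arrow points to a negative body atom. This atom is true and of level at most $\alpha$, so it is in $M$. Then $r$ is removed from the reduct.
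* The arrow points to a positive body atom. This atom is false, has level at most $\alpha+1$, and is derived in $M$ before $X$. This contradicts the induction hypothesis or the choice of $X$.

Both cases are impossible.

For true atoms $B\in Z$ of the current level, use induction on rank. The positive body of $r_B$ lies in $M$, and its negative body is disjoint from $M$. So $B\in M$, and the claim is proved.

Finally, consider the atoms $B$ reachable from $A$ along positive arrows. They are true and lie in $\mathit{Pos}$, so $r_B\in P_D$. By the claim, the negative body of $r_B$ is disjoint from $M$. Induction on rank gives $B\in\gamma_{P_D}(M)$ for all of them, including $A$. Thus $D$ is productive.

**(b) implies (c)** because WnP-sufficient sets are sufficient.

**(c) implies (a).** Suppose that (a) fails. Let $\mu$ be a shortest odd path from $A$ to a vertex of $\mathit{Pos}$, and let $C\neq A$ be its end. Let $\sigma$ be a positive path from $A$ to $C$. Let $B$ be the last vertex of $\mu$ before $C$ that lies on $\sigma$. Since $B\in\mathit{Pos}$, the minimality of $\mu$ shows that its part from $A$ to $B$ is not odd. So its part $\mu'$ from $B$ to $C$ is odd, and the inner vertices of $\mu'$ are not on $\sigma$.

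Form a program $P$ with the fact $C$ and one rule for each edge of $\sigma$ and of $\mu'$. A positive edge from $X$ to $Y$ gives $X\leftarrow Y$, and a negative one gives $X\leftarrow\mathit{not}\ Y$. Use distinct labels. This program is finite, acyclic and over $\Delta$. Let $D$ consist of the labels of all rules except the fact.

In both $P$ and $P_D$, the body of the first rule of $\mu'$ holds iff $C$ is false, because $\mu'$ is odd. In $P$, atom $A$ follows from $C$ along $\sigma$. In $P_D$, atom $C$ is false, so $B$ is true and $A$ follows again. Hence $D$ is WnP-sufficient.

Let $M$ be the stable model of $P$. The first rule of $\mu'$ has a false body in $M$, so it is not applied in the computation of $\gamma_{P_D}(M)\subseteq M$. Since $P_D$ has no rule for $C$, no atom of $\sigma$ is derived. So $D$ is not productive, and (c) fails. ∎

### A.7 Proof of Theorem 7

**(a) implies (b).** Let $D$ be productive, so that $A\in\gamma_{P_D}(M)\subseteq M$. For each $B\in\gamma_{P_D}(M)$, choose a rule $r_B\in P_D$ that first derives it. Let $Z\subseteq M$ be the least set that contains $A$ and, with each $B$, the positive body of $r_B$. Let $F$ be the least set such that:

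* $F$ contains the negative body atoms of $r_B$ for all $B\in Z$;
* if $X\in F$, then $F$ contains every atom outside $M$ that occurs in the positive body of a rule of $P$ with head $X$.

Then $F\cap M=\emptyset$.

We claim that every rule with head $X\in F$ has a positive body atom in $F$ or a negative body atom in $Z$. Since $X\notin M$, the body is false in $M$. If a positive body atom is outside $M$, it belongs to $F$. Otherwise some negative body atom $Y$ belongs to $M$.

By construction, $X$ is reached from $A$ by a positive path within $Z$, one negative edge, and a positive path within $F$. Since $Z$ and $F$ are disjoint, these form a path. By (a), the negative edge from $X$ to $Y$ cannot extend this path, so $Y$ already lies on it. As $Y\in M$, we get $Y\in Z$. This proves the claim.

Now let $S\supseteq D$, $Q=P_S$ and $K=At\setminus F$. The rules $r_B$ show that $Z\subseteq\gamma_Q(K)$. By the claim, $K$ is a model of $Q^Z$. Hence

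$$\gamma_Q^2(K)\subseteq\gamma_Q(Z)\subseteq K.$$

Also $\gamma_Q(M)\subseteq\gamma_P(M)=M\subseteq K$. So $K$ contains the least fixpoint $\mathbb K$ for $Q$, computed in $\mathbf 2$, and therefore $N_Q^M\subseteq K$. It follows that

$$A\in Z\subseteq\gamma_Q(K)\subseteq\gamma_Q(N_Q^M)=T_Q^M.$$

Thus $D$ is sufficient.

**(b) implies (c)** because the two notions of sufficiency coincide for finite acyclic programs.

**(c) implies (a).** Suppose that a path from $A$ has at least two negative edges. Cut it just after the second one, and let $C$ be its end. As in A.6, form a program $P$ with one rule per edge and the fact $C$, and let $D$ consist of the labels of the edge rules.

In the stable model $M$ of $P$, the atoms between the two negative edges are false. So the rules up to and including the first negative edge derive $A$ in $P_D^M$, and $D$ is productive. In the well-founded model of $P_D$, atom $C$ is false, the atoms between the two negative edges are true, and $A$ is false. So $D$ is not WnP-sufficient, and (c) fails. ∎
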